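# When a head current lowers the steering cost of a smart active particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-steering swimmer dissipates energy to stay near a target, and a current that sweeps it away might be expected to raise this cost. We ask whether it does once the steering is optimised. We consider an active Brownian particle of fixed speed in two or three dimensions, whose torque may depend freely on position and heading. For a uniform current slower than the swimmer, we prove a closed-form lower bound on the product of steering dissipation and mean squared distance to the target. The bound decreases with the current. It becomes exact as the current approaches the swim speed, provided that the tolerated distance is large compared with a diffusive length. When the tolerated distance is large enough, currents between 0.61 and 1 times the swim speed make steering strictly cheaper than in still water, at every Péclet number. In the same regime, a weak current in the plane instead raises the cost at sufficiently high Péclet number, and a radial outflow changes the exponent of the tradeoff.

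## 1. Introduction

Holding a position in a moving fluid is a basic task for microorganisms and micro-machines. An agent that swims at a fixed speed must turn for two reasons: to correct thermal displacements, and to avoid being carried away by its own propulsion. Stochastic thermodynamics assigns a cost to this turning, and one may ask how the smallest possible cost depends on the surrounding flow.

Cocconi, Mahault and Piro [1] isolated the entropy production rate $\dot S_{\rm c}$ due to steering. For a planar swimmer that aligns weakly with the direction of a point target, their gradient expansion gives $\sigma^2\dot S_{\rm c}=3+6/{\rm Pe}$ in still water, where $\sigma^2$ is the mean squared distance and Pe is the Péclet number. For that policy, a uniform current and a radial outflow have the same adverse effect: $\sigma^2\dot S_{\rm c}$ diverges as the particle approaches escape.

Later work added an explicit sensor for prescribed policies [2]. Welker and Pietzonka [3] optimised localisation against a current in one dimension, with adjustable speed and diffusivity but no feedback. Bounds valid for all controllers come from information thermodynamics [4–6]. The closest is the passive entropy rate bound of Leighton et al. [7]. Applied to diffusion in $n$ dimensions, it gives $\sigma^2\dot S_{\rm c}\ge n^2/{\rm Pe}$, which does not depend on a uniform current and vanishes at high Péclet number. On the kinematic side, pursuers of fixed speed are known to orbit their targets [8], and numerical optimisation shows that a looping aircraft can use wind to save energy [9].

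In this paper we keep the dynamics and the cost of [1], and optimise over torques. We prove that a uniform current of speed $f<1$, in units of the swim speed, imposes

$$
\sigma^2\dot S_{\rm c}\ \ge\ \Big(\sqrt{{\rm Pe}^{-1}}+\sqrt{(n-1)^2\,{\rm Pe}^{-1}+(1-f^2)^2}\Big)^2 .
$$

For large $\sigma$, we construct torques that come within a factor $5/2$ of this bound for all $f$ and Pe. The factor tends to one for strong currents, and for every current in three dimensions at high Péclet number. A strong current therefore lowers the cost, because it absorbs the speed that the swimmer would otherwise have to shed by turning. No weak-alignment or gradient approximation is used.

Section 2 sets up the model and an exact decomposition of the cost. Section 3 treats uniform currents, Section 4 treats a radial outflow, and Section 5 discusses what remains open. The longer proofs are given in the appendices.

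## 2. Model setup

### 2.1. Steering with an arbitrary torque

Let $w$ be the swim speed, and let $D_t$ and $D_\theta$ be the translational and rotational diffusivities. We measure lengths in units of $w/D_\theta$ and times in units of $1/D_\theta$, and write $D={\rm Pe}^{-1}=D_tD_\theta/w^2>0$.

The position is $r\in\mathbb R^n$, with $n\in\{2,3\}$. The heading $u$ lies on the unit sphere, whose measure $du$ is normalised to one. In the plane, $u=(\cos\theta,\sin\theta)$ and

$$
\dot r=u+v(r)+\sqrt{2D}\,\xi,\qquad \dot\theta=\Gamma(r,\theta)+\sqrt2\,\xi_\theta ,
$$

with independent unit white noises. The flow $v$ is smooth and bounded, with bounded divergence. In either dimension, the torque $\Gamma(r,u)$ is a field tangent to the sphere, and a stationary density satisfies

$$
\nabla\cdot[(u+v)P-D\nabla P]+\nabla_u\cdot J=0,\qquad J=\Gamma P-\nabla_uP. \tag{1}
$$

The operators $\nabla$ and $\Delta$ act on $r$, and $\langle\cdot\rangle$ denotes the average over $P$.

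We call $\Gamma$ *admissible* if it is measurable and locally bounded, and has a stationary probability density with $\langle|r|^2+|\Gamma|^2\rangle<\infty$. This includes every policy $\Gamma=-\tilde\kappa\sin[\theta-\theta^*(r)]$ of [1] that localises with finite variance. By elliptic regularity, $P$ is positive, continuous and locally in $H^1$ [10].

*Entropy production –* As in [1], the total rate is ${\rm Pe}+\dot S_{\rm c}$. The first term is the fixed cost of propulsion. The steering cost and its Pareto front are

$$
\dot S_{\rm c}=\int\Gamma\cdot J\,dr\,du,\qquad
\mathcal S(\sigma)=\inf\{\dot S_{\rm c}:\ \Gamma\text{ admissible},\ \langle|r|^2\rangle\le\sigma^2\}. \tag{2}
$$

### 2.2. An exact decomposition of the cost

Let $\nu=J/P$ be the local mean turning rate, and let $I(P)=\int|\nabla P|^2/P$ be the positional Fisher information. For every admissible torque,

$$
\dot S_{\rm c}=\langle|\nu|^2\rangle+D\,I(P)+\langle\nabla\cdot v\rangle , \tag{3}
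$$

and all terms are finite. This is the entropy balance of a subsystem, familiar from information thermodynamics [4, 6]. Appendix A proves it under our assumptions. Testing (1) against a function $\phi$ also gives

$$
\langle(u+v)\cdot\nabla\phi+D\Delta\phi+\nu\cdot\nabla_u\phi\rangle=0. \tag{4}
$$

By a cutoff argument, (4) holds for smooth $\phi$ of at most quadratic growth whose displayed derivatives grow at most linearly.

Upper bounds are obtained by reading (1) backwards. Suppose that a smooth probability density $P>0$ and a smooth field $J$ satisfy the first equation in (1). Then $P$ is the stationary density of the torque

$$
\Gamma=(J+\nabla_uP)/P. \tag{5}
$$

The process cannot explode, since its positional drift is bounded. In all our constructions $\nabla_u\ln P$ is bounded, so admissibility reduces to finiteness of $\langle|r|^2+|\nu|^2\rangle$.

We call a probability density $k$ on $\mathbb R^n$ *tame* if it is even, smooth and positive, has finite second moment, and satisfies $|\partial^\alpha k|\le C_\alpha k$ for all $\alpha$. Examples are $k\propto\exp(-m\sqrt{m^2+|r|^2})$ and its invertible linear images. As $m\to\infty$, these approximate any centred Gaussian in covariance and Fisher information matrix, by dominated convergence.

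## 3. Localisation in a uniform current

Let $v=-fe$, where $e$ is the first coordinate vector and $0\le f<1$. We write $x=r\cdot e$ and $u_1=u\cdot e$, and define

$$
q=1-f^2,\qquad \sigma_0=\frac D{1-f},\qquad
B(f)=\Big(\sqrt D+\sqrt{(n-1)^2D+q^2}\Big)^2 .
$$

Note that $B(f)>n^2D+q^2$.

### 3.1. A bound for all torques

**Theorem 1.** *In a uniform current, every admissible torque satisfies*

$$
\langle|r|^2\rangle\,\dot S_{\rm c}\ge B(f),\qquad \langle|r|^2\rangle\ge\sigma_0^2. \tag{6}
$$

*Proof.* Resolve the position in the frame of the swimmer, with $a=r\cdot u$ and $b=r-au$. Taking $\phi=x$ in (4) gives $\langle u_1\rangle=f$. Since $\nabla_ua=b$, taking $\phi=a$ gives the sum rule

$$
\langle\nu\cdot b\rangle=-\langle1-fu_1\rangle=-q. \tag{7}
$$

Integration by parts gives $\langle a\,u\cdot\nabla\ln P\rangle=-1$ and $\langle b\cdot\nabla\ln P\rangle=-(n-1)$. These two relations involve orthogonal components of $\nabla\ln P$. Applying the Cauchy–Schwarz inequality to all three and using (3), we find

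$$
\dot S_{\rm c}\ge\frac{D}{\langle a^2\rangle}+\frac{(n-1)^2D+q^2}{\langle|b|^2\rangle}
\ge\frac{B(f)}{\langle a^2\rangle+\langle|b|^2\rangle}.
$$

For the second bound, let $\varrho$ be the density of $x$ and $F$ its distribution function. The total flux through a plane of constant $x$ is constant and integrable in $x$, hence zero. Since $u_1\le1$, this gives $D\varrho'\le(1-f)\varrho$, which integrates to $\sigma_0\varrho\le F$. Thus $\ln F$ is Lipschitz with constant $1/\sigma_0$. The variable $F(x)$ is uniform, so $1={\rm Var}\ln F(x)\le{\rm Var}(x)/\sigma_0^2$. ∎

The sum rule (7) fixes how strongly the swimmer must turn towards the target, and the current reduces this amount by the factor $1-f^2$. The second bound shows the price: a strong current rules out very tight localisation.

### 3.2. Strong currents

As $f\to1$, Theorem 1 gives the whole front at distances large compared with $\sigma_0$.

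**Theorem 2.** *Along any sequence of parameters $(f,D,\sigma)$ with $f\to1$ and $\sigma/\sigma_0\to\infty$,*

$$
\sigma^2\mathcal S(\sigma)/B(f)\to1 .
$$

No further condition on the Péclet number is needed. The theorem therefore describes the entire crossover between the regime $q^2\gg D$, where the cost comes from shedding speed, and the regime $q^2\ll D$, where it comes from thermal diffusion. The torque built in Appendix B consists of a fixed upstream alignment and a position-dependent correction.

### 3.3. Gaits for currents of any strength

For general $f$, we study loose localisation through

$$
K(f)=\limsup_{\sigma\to\infty}\sigma^2\mathcal S(\sigma)\ \ge B(f).
$$

We call *gait* a probability measure $\mu$ on positions and headings, together with a turning rate $\nu$, such that

$$
(u+v)\cdot\nabla\mu+\nabla_u\cdot(\nu\mu)=0 \tag{8}
$$

holds weakly, and $X=\int|r|^2d\mu$ and $Y=\int|\nu|^2d\mu$ are finite. A gait is a steady state of a noiseless swimmer, such as the time average over a closed orbit. Appendix C shows that a noisy swimmer can imitate any gait.

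**Lemma 3.** *Every gait gives $K(f)\le(\sqrt{XY}+n\sqrt D)^2$. If $\mu$ is the product of a standard Gaussian in $r$ and a density $Q(u)$, then also $K(f)\le n^2D+nY$.*

Four explicit gaits then give the following bounds.

**Theorem 4.** *For all $D>0$ and $0\le f<1$,*

$$
K(f)\le n^2D+\frac n{n-1}\,q^{3/2}. \tag{9}
$$

*In three dimensions,*

$$
K(f)\le(q+3\sqrt D)^2. \tag{10}
$$

*In two dimensions, with $H(f)=(1-f^4)\sum_{m\ge1}f^{2m-2}/m^2$,*

$$
K(f)\le4D+\frac{4q^2}{1+f},\qquad K(f)\le\big(\sqrt{H(f)}+2\sqrt D\big)^2. \tag{11}
$$

*Consequently $K\le2B$ for $n=3$, and $K\le\frac52B$ for $n=2$.*

*Proof.* For a Gaussian product measure, (8) reads $\nabla_u\cdot(Q\nu)=(a-fx)Q$. One solution is

$$
Q\propto(1-fu_1)^{-n},\qquad \nu=-\frac{1-fu_1}{n-1}\,b ,
$$

as follows from $\nabla_u\cdot b=-(n-1)a$ and $b\cdot\nabla_uu_1=x-au_1$. Here $(n-1)Y=\int(1-fu_1)^2Q\,du$. This equals $q^{3/2}$ for $n=2$, and $q^2\,{\rm artanh}(f)/f\le q^{3/2}$ for $n=3$, which proves (9).

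In the plane, with $r=(x,y)$, a second solution is

$$
Q\propto(1+\cos\theta)^{f/(1-f)},\qquad \nu=(1-f)\,[x\sin\theta-y(1+\cos\theta)].
$$

Indeed, $(1-f)(Q\sin\theta)'=(\cos\theta-f)Q$ and $(1-f)[(1+\cos\theta)Q]'=-Q\sin\theta$. The first relation shows that $\cos\theta$ has mean $f$. Hence $Y=2(1-f)^2(1+f)$, which gives the first bound in (11).

In three dimensions, the heading $u(t)=(f,\sqrt q\cos t,\sqrt q\sin t)$ drives the swimmer round a circle perpendicular to the current. Centring the circle gives $X=Y=q$, and hence (10).

Finally, identify the plane with $\mathbb C$ and take the unit heading

$$
u(t)=\frac{f+e^{it}}{1+fe^{it}}=f+q\sum_{m\ge1}(-f)^{m-1}e^{imt}.
$$

The orbit $\dot r=u-f$ is closed, and we choose it to have zero mean. Parseval's identity gives $X=q^2\sum_m f^{2m-2}/m^2$ and $Y=(1+f^2)/q$, so $XY=H(f)$.

To compare with $B$, note that (10) is at most $2(9D+q^2)$. In the plane, use (9) for $f\le3/5$ and the first bound in (11) for $f\ge3/5$. Both give $K\le4D+\frac52q^2$. ∎

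In three dimensions, (6) and (10) determine the high-Péclet limit for every current:

$$
\lim_{{\rm Pe}\to\infty}K(f)=(1-f^2)^2. \tag{12}
$$

### 3.4. Weak currents in the plane

A planar swimmer cannot circle at right angles to the current, and (12) fails in two dimensions. Appendix D proves the following stronger bound for weak currents.

**Theorem 5.** *There is an absolute constant $C$ such that, for $n=2$, all $D>0$ and all $0\le f<1$, every admissible torque satisfies*

$$
\langle|r|^2\rangle\,\dot S_{\rm c}\ge4D+1+\tfrac14f^2-Cf^3. \tag{13}
$$

The coefficient $1/4$ is optimal. This follows from (11) as $D\to0$, because

$$
H(f)=1+\tfrac14f^2-\sum_{m\ge2}\Big[\frac1{(m-1)^2}-\frac1{(m+1)^2}\Big]f^{2m}.
$$

The same series gives $H\le1+\frac14f^2-\frac89f^4\le1+\frac9{512}$. For loose localisation at high Péclet number, the planar cost is therefore not monotonic in the current. It first rises above its still-water value, never exceeds that value by as much as 1.8%, and tends to zero as $f\to1$.

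### 3.5. Comparison with still water

We say that the current *lowers the cost* if, for all sufficiently large $\sigma$, $\mathcal S(\sigma)$ is strictly below its value at $f=0$ and the same Pe. *Raising the cost* is defined likewise.

**Corollary 6.** *Let $0<f<1$.*

1. *In two and three dimensions, the current lowers the cost if $f\ge0.61$, whatever the Péclet number. It also does so if ${\rm Pe}\le8f^2$.*
2. *In three dimensions, it lowers the cost if ${\rm Pe}\ge36/f^4$.*
3. *In two dimensions, there is an $f_0>0$ such that it raises the cost if $f\le f_0$ and ${\rm Pe}\ge400/f^4$.*

*Proof.* For (1) and (2), it suffices to show that $K(f)<B(0)$. If $f\ge0.61$, then $2q^{3/2}<1$, and (9) gives $K(f)<n^2D+1<B(0)$. Next, with $m=n-1$,

$$
B(0)=n^2D+\frac nm-\Big(\sqrt{mD+1/m}-\sqrt{mD}\Big)^2>n^2D+\frac nm-\frac{\rm Pe}{4m^3}.
$$

This exceeds the right side of (9) when ${\rm Pe}\le8f^2$, since $q^{3/2}\le1-f^2$.

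In case (2), $6\sqrt D\le f^2$, so (10) gives $K(f)\le9D+q<B(0)$. In case (3), (11) gives $K(0)\le4D+1+f^2/5$, which lies below (13) when $Cf<1/20$. ∎

The saving can be large. In the plane at ${\rm Pe}=100$, every admissible torque has $\langle|r|^2\rangle\dot S_{\rm c}>1.22$ in still water, whereas $0.099\le K(0.9)\le0.116$.

## 4. Localisation in a radial outflow

We now turn to the other flow considered for a point target in [1], an outflow of constant speed. We smooth it near the origin by taking

$$
v(r)=\frac{f\,r}{\sqrt{|r|^2+r_0^2}},\qquad 0<f<1,\quad r_0>0.
$$

**Theorem 7.** *For this flow, at fixed $f$, $r_0$ and $D$, we have $\sigma\,\mathcal S(\sigma)\to(n-1)f$ as $\sigma\to\infty$.*

*Proof.* The divergence lies between $(n-1)f/\sqrt{|r|^2+r_0^2}$ and $nf/|r|$, and it is asymptotic to $(n-1)f/|r|$. Equation (3) and Jensen's inequality give

$$
\mathcal S(\sigma)\ge\frac{(n-1)f}{\sqrt{\sigma^2+r_0^2}}.
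$$

This half of the argument is an instance of the principle in [7].

For the converse, let $k$ be tame with unit second moment, and put $\rho(r)=\sigma^{-n}k(r/\sigma)$. Let $Q_r(u)$ be the von Mises–Fisher density with mean $-v(r)$. It depends smoothly on its mean, and is bounded above and below because $|v|\le f<1$. Set

$$
P=\rho\,Q_r+nD\,u\cdot\nabla\rho,\qquad R=\nabla\cdot[(u+v)P-D\nabla P].
$$

For large $\sigma$, $P$ is comparable to $\rho$. Since $\int P\,du=\rho$ and $\int(u+v)P\,du=D\nabla\rho$, we have $\int R\,du=0$. Thus $J=-\nabla_u\Delta_u^{-1}R$ solves (1), and (5) defines a torque.

The first two derivatives of $v$ are $O((1+|r|)^{-1})$, so

$$
|R|+|\nabla P|\le C\rho\,[\sigma^{-1}+(1+|r|)^{-1}].
$$

A tame density is bounded, so $\rho\le C\sigma^{-n}$. The first two terms of (3) are therefore $O(\sigma^{-2}\ln\sigma)$. By dominated convergence in the third,

$$
\sigma\dot S_{\rm c}\to(n-1)f\int\frac{k}{|r|}\,dr .
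$$

Take $k\propto\exp[-m(|r|^2-1)^2/(1+|r|^2)^{3/2}]$, rescaled to unit second moment. As $m\to\infty$, it concentrates on the unit sphere and the last integral tends to one. ∎

For the policy and approximation of [1], both flows give $\dot S_{\rm c}\propto\sigma^{-1}$ near escape. This scaling cannot be improved in the outflow. In a uniform current, better steering replaces it by $\sigma^{-2}$.

## 5. Discussion and conclusion

The three terms of (3) explain why two flows of the same speed act so differently. An outflow spreads neighbouring trajectories apart, and the swimmer must pay to compress them again. A uniform current has no divergence, and it reduces the turning required by (7). In still water at high Péclet number, the optimal constant is $1$, a third of the weak-alignment value found in the plane in [1].

The lower bound extends to the swimmer of [2], which carries a sensor angle with its own independent noise. The argument of Appendix A then adds a non-negative term to (3), so Theorem 1 bounds the sum of the sensing and actuation costs. Our upper bounds use the accounting of [1], in which sensing and a fixed aligning torque are free. They also use general torques, and we have not shown that a sinusoidal torque of fixed amplitude attains them. The propulsion cost is unchanged throughout.

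We have not determined $K(f)$ exactly at intermediate $f$ and Pe, nor the front for $\sigma$ of order $\sigma_0$. In the plane at high Péclet number, our constructions circle the target in a weak current and face upstream in a strong one. Whether the optimal motion changes between the two through a sharp transition remains open.

## Appendix A. Proof of the decomposition

Write $\tilde\nabla=(\nabla,\nabla_u)$, $W=(u+v,\Gamma)$ and $A={\rm diag}(D,1)$. Equation (1) then says that $WP-A\tilde\nabla P$ has zero divergence. For $m>1$, define

$$
\ell(p)=\int_0^p\mathbf 1_{\{1/m<t<m\}}\frac{dt}t,\qquad \Lambda(p)=\int_0^p\ell(t)\,dt\le2p\ln m.
$$

Let $\chi_L(r)=\chi(r/L)$ be a smooth cutoff, and test (1) with $\chi_L\ell(P)$. The terms containing derivatives of the cutoff are

$$
\int\ell(P)P\,(u+v)\cdot\nabla\chi_L+D\int\Lambda(P)\Delta\chi_L=O_m(1/L).
$$

Hence, with $E_m=\{1/m<P<m\}$,

$$
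\int_{E_m}\chi_L\frac{\tilde\nabla P\cdot A\tilde\nabla P}P=\int_{E_m}\chi_L\,W\cdot\tilde\nabla P+O_m(1/L).
$$

By Cauchy–Schwarz, the limit of the left side as $L\to\infty$ is at most $\langle W\cdot A^{-1}W\rangle<\infty$. This is the standard estimate for the logarithmic gradient of an invariant density [10]. Letting $m\to\infty$ and integrating the positional drift by parts, we obtain

$$
D\,I(P)+\int\frac{|\nabla_uP|^2}P=-\langle\nabla\cdot v\rangle+\int\Gamma\cdot\nabla_uP.
$$

Equivalently, $\int\nu\cdot\nabla_uP=D\,I(P)+\langle\nabla\cdot v\rangle$. Substituting $\Gamma=\nu+\nabla_u\ln P$ in (2) gives (3).

## Appendix B. Attaining the bound in a strong current

### B.1. The heading distribution

Let $Q\propto e^{\kappa u_1}$ have mean $fe$, so that $\kappa\to\infty$ as $f\to1$. Write $V=u+v$, and set $Z_1=\kappa V_1$ and $Z_j=\sqrt\kappa\,V_j$ for $j\ge2$.

By Laplace's method, $\kappa q\to n-1$. Moreover, under $Q$, the vector $(Z_2,\dots,Z_n)$ converges to a standard Gaussian $G$, and $Z_1$ converges to $(n-1-|G|^2)/2$, in law and in all moments. Define

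$$
\omega_j=\frac{\tanh Z_j-\langle\tanh Z_j\rangle_Q}{\langle V_j\tanh Z_j\rangle_Q}.
$$

Each $\langle Z_j\tanh Z_j\rangle_Q$ has a positive limit. Together with the reflection symmetries of $Q$, this gives

$$
\langle\omega_j\rangle_Q=0,\qquad\langle V_i\omega_j\rangle_Q=\delta_{ij},\qquad|\omega|\le C\kappa. \tag{B.1}
$$

We also need the spectral gap $\gamma$ of $-Q^{-1}\nabla_u\cdot Q\nabla_u$. We use the harmonic approximation theorem [11]. Let $h\ge0$ and $g$ be smooth on a compact Riemannian manifold, and let $h$ have a finite, non-empty set of zeros $p$, all non-degenerate. Then the $j$th eigenvalue of $-\Delta+\kappa^2h+\kappa g$, divided by $\kappa$, converges to the $j$th eigenvalue of the direct sum of the oscillators $-\Delta+\frac12{\rm Hess}_ph(z,z)+g(p)$.

Conjugation by $\sqrt Q$ puts our operator in this form, with $h=(1-u_1^2)/4$ and $g=-(n-1)u_1/2$. The oscillator at $u=e$ has levels $0,1,2,\dots$, with a simple ground state. The oscillator at $u=-e$ has lowest level $n-1\ge1$. Therefore $\gamma/\kappa\to1$.

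### B.2. The steady state

Fix a tame $k$ with unit second moment, and put $\rho(r)=\sigma^{-n}k(r/\sigma)$. The hypotheses of Theorem 2 imply that $\delta=D\kappa/\sigma\to0$. Define

$$
P=Q\,(\rho+D\,\omega\cdot\nabla\rho),\qquad R=V\cdot\nabla P-D\Delta P.
$$

By (B.1), $\int P\,du=\rho$ and $\int VP\,du=D\nabla\rho$, so $\int R\,du=0$. Tameness gives, uniformly in $r$ and $u$,

$$
\frac PQ=\rho\,[1+O(\delta)],\qquad
\frac{\nabla P}Q=\nabla\rho+O\Big(\frac{\delta\rho}\sigma\Big),\qquad
\frac RQ=V\cdot\nabla\rho+O\Big(\frac{\delta\rho}\sigma\big(|V|+\kappa^{-1}\big)\Big).
$$

In particular, $P>0$ for small $\delta$, and $\sigma^2I(P)\to I(k)$.

For each $r$, solve $\nabla_u\cdot(Q\nabla_u\psi)=-R$ and set $J=Q\nabla_u\psi$. Then $(P,J)$ is a smooth solution of (1). Let $\nabla'$ denote the gradient perpendicular to $e$. The spectral gap gives

$$
\int\frac{|J|^2}Q\,du\le\frac1\gamma\int\frac{R^2}Q\,du=\frac1{\kappa^2}\Big[|\nabla'\rho|^2+o(1)\frac{\rho^2}{\sigma^2}\Big].
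$$

The torque (5) is therefore admissible, with $\langle|r|^2\rangle=\sigma^2$. By (3),

$$
\sigma^2\mathcal S(\sigma)\le D\,I(k)+\frac{q^2}{(n-1)^2}\int\frac{|\nabla'k|^2}k+o(D+q^2).
$$

Pass to any subsequence on which $D/(D+q^2)$ has a limit $\beta\in[0,1]$. After taking this limit, let $k$ approach the axisymmetric Gaussian with variance $t$ along $e$ and total transverse variance $1-t$. We obtain

$$
\limsup\frac{\sigma^2\mathcal S(\sigma)}{D+q^2}\le\frac\beta t+\frac{(n-1)^2\beta+1-\beta}{1-t}.
$$

The infimum over $0<t<1$ equals the limit of $B(f)/(D+q^2)$, which is positive. Together with Theorem 1, this proves Theorem 2.

## Appendix C. From gaits to torques

To prove Lemma 3, we smooth the gait, correct it so that it tolerates a small diffusivity, and then dilate it. Fix a tame $k$ and a small $\epsilon>0$, and put $\delta=\epsilon^2$. Constants $C$ and $c$ may depend on $k$ and $f$, but not on $\epsilon$.

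*Smoothing –* Draw $(r',u')$ from $\mu$ and, independently, $z$ from $k$. Draw also an independent rotation $g$ with a smooth density supported in $\|g-1\|\le\delta$ and bounded by $C\delta^{-n(n-1)/2}$. Given $u'$, the heading $gu'$ has a smooth density $\eta(u,u')\le C\delta^{1-n}$. The pair $(r,u)=(r'+z,gu')$ has density

$$
P_0(r,u)=\int k(r-r')\,\eta(u,u')\,d\mu .
$$

Let $\rho=\int P_0\,du$. Its second moment is $X+\int|r|^2k$, and $P_0\le C\delta^{1-n}\rho$. Define the smooth fields

$$
J_0=P_0\,\mathbb E[g\nu(r',u')\mid r,u],\qquad E=\int k(r-r')\,\eta(u,u')\,(u-u')\,d\mu .
$$

Jensen's inequality gives $\int|J_0|^2/P_0\le Y$ and $I(P_0)\le I(k)$. For a Gaussian product gait it also gives $I(P_0)\le n$. Testing (8) with $\phi(r'+z,gu')$, and averaging over $z$ and $g$, yields

$$
(u+v)\cdot\nabla P_0+\nabla_u\cdot J_0=\nabla\cdot E.
$$

Derivatives in $r$ satisfy $|\partial^\alpha P_0|\le C_\alpha P_0$ and $|\partial^\alpha E|\le C_\alpha\delta P_0$.

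*Correction –* Let $Q_*$ be the von Mises–Fisher density with mean $-v$, and let $\bar E=\int E\,du$. For $0<d\le\delta$, put

$$
P_1=\epsilon\rho Q_*+n\,u\cdot[d\nabla\rho-(1-\epsilon)\bar E],\qquad P=(1-\epsilon)P_0+P_1 .
$$

For small $\epsilon$, we have $P_1\ge c\epsilon\rho$ and $|\partial^\alpha P_1|\le C_\alpha\epsilon\rho$. Also $\int P\,du=\rho$. The residual of (1), with diffusivity $d$ and current $(1-\epsilon)J_0$, is

$$
R=(1-\epsilon)\nabla\cdot E+(u+v)\cdot\nabla P_1-d\Delta P.
$$

Since $\int(u+v)P_1\,du=d\nabla\rho-(1-\epsilon)\bar E$, we have $\int R\,du=0$. Furthermore, $|R|\le C(\delta P_0+\epsilon\rho)$.

At fixed $r$, interpolation on the sphere gives

$$
\|P_0\|_{4/3}\le\|P_0\|_1^{3/4}\|P_0\|_\infty^{1/4}\le C\delta^{-1/2}\rho,
$$

where we used $n\le3$. Hence $\|R\|_{4/3}\le C\epsilon\rho$. Set $J_1=-\nabla_u\Delta_u^{-1}R$. The embedding $H^1\subset L^4$ on the circle and the two-sphere gives $\|J_1\|_2\le C\epsilon\rho$.

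With $J=(1-\epsilon)J_0+J_1$, the pair $(P,J)$ solves (1) with diffusivity $d$. The function $(P,J)\mapsto|J|^2/P$ is subadditive, so

$$
\int|J|^2/P\le Y+C\epsilon,\qquad I(P)\le I(P_0)+C\epsilon .
$$

For fixed $\epsilon$, $|\nabla_uP|$ is bounded by a multiple of $\rho$, and hence by a multiple of $P$.

*Dilation –* Let $L=D/d$. The pair $L^{-n}P(r/L,u)$, $L^{-n-1}J(r/L,u)$ solves (1) with diffusivity $D$, and (5) gives an admissible torque. As $d$ ranges over $(0,\delta]$, its mean squared distance takes all sufficiently large values. By (3),

$$
K(f)\le\Big(X+\int|r|^2k\Big)\big[Y+D\,I(P_0)+C(1+D)\epsilon\big].
$$

For a general gait, use $I(P_0)\le I(k)$ and let $\epsilon\to0$. Then let $k$ approach the isotropic Gaussian with second moment $t$. This gives $K\le(X+t)(Y+n^2D/t)$, whose infimum over $t>0$ is $(\sqrt{XY}+n\sqrt D)^2$.

For a Gaussian product gait, use $I(P_0)\le n$ and $X=n$. Letting $\epsilon\to0$ and then shrinking $k$ to a point gives $K\le n(Y+nD)$.

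## Appendix D. The weak-current bound

Here $n=2$. Write $c=\cos\theta$ and $s=\sin\theta$, and treat $\nu$ and $b=r\cdot(-s,c)$ as scalars. All implied constants are absolute. We may assume that $f$ is small, since otherwise (13) follows from Theorem 1 by enlarging $C$.

Let $M^2={\rm Var}(r)\,\langle\nu^2\rangle$, where ${\rm Var}(r)=\langle|r-\langle r\rangle|^2\rangle$ and $M>0$. Since $\langle|r|^2\rangle I(P)\ge4$, it suffices by (3) to show that $M\ge1+f^2/8-O(f^3)$.

Translate the origin so that $\langle r\rangle=0$. Then replace $r$ by $r/L$ and $\nu$ by $L\nu$, choosing $L$ so that $\langle|r|^2\rangle=\langle\nu^2\rangle=M$. With $d=D/L$ and $z=\nu+b$, equation (4) becomes

$$
\big\langle(1-b^2-fc+zb)\phi_a+(fs-za+ab)\phi_b+(z-b)\phi_\theta+d(\phi_{aa}+\phi_{bb})\big\rangle=0 \tag{D.1}
$$

for functions $\phi(a,b,\theta)$. By the sum rule (7),

$$
\zeta^2:=\langle z^2+a^2\rangle=2M-2q.
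$$

It therefore suffices to prove that $\zeta\ge\frac32f-O(f^2)$, and we may assume that $\zeta\le\frac32f$. Taking $\phi=|r|^2/2$ gives $2d=-\langle a\rangle\le\zeta$.

*The swimmer stays near a circle –* Define

$$
h(b)=\frac{1-b^2}{1+b^4},\qquad N(b)=(1-b^2)h(b)\in[0,1].
$$

Taking $\phi=h(b)\sin a$ in (D.1) gives

$$
\langle N\cos a\rangle=\big\langle(fc-zb)h\cos a-(fs-za+ab)h'\sin a-d(h''-h)\sin a\big\rangle .
$$

We have $|h|,|bh|\le\sqrt N$, and the functions $h'$, $bh'$ and $h''$ are bounded. Using $|\sin a|\le\min(1,|a|)$ and $1-\cos a\le a^2/2$, we obtain

$$
\langle N\rangle\le(f+\zeta)\sqrt{\langle N\rangle}+C\zeta(f+\zeta).
$$

Hence $\langle N\rangle=O(f^2)$.

*The current deforms the circle –* Fix an odd, smooth, compactly supported function $g$ with $g(b)=2-b$ near $b=1$. Then $1-bg=O(N)$. Each of $g'+1$, $g''$, $g^2-1$ and $(bg')^2-1$ is bounded and vanishes at $b=\pm1$, so each is $O(\sqrt N)$. Taking $\phi=g(b)\sin m\theta$ in (D.1) gives

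$$
\big\langle[(fs-za+ab)g'+dg'']\sin m\theta+m(zg-bg)\cos m\theta\big\rangle=0 .
$$

For $m=2$, this yields $\langle\cos2\theta\rangle=O(f)$, so $\langle s^2\rangle=\frac12+O(f)$.

For $m=1$, the terms containing $za$ and $d$ are $O(f^2)$. We also have $f\langle g's^2\rangle=-\frac12f+O(f^2)$ and, since $\langle c\rangle=f$, $\langle bg\,c\rangle=f+O(f^2)$. Consequently,

$$
\tfrac32f+O(f^2)=\langle a\,bg's+z\,gc\rangle\le\zeta\,\big\langle(bg')^2s^2+g^2c^2\big\rangle^{1/2}=\zeta\,[1+O(f)].
$$

Thus $M=q+\zeta^2/2\ge1+f^2/8-O(f^3)$, which proves Theorem 5.
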